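# A dimension-free prophet inequality for mean-square backlog in multi-class make-to-stock queues

Claude

*Autonomous unpublished manuscript*

**Abstract** We study convex optimization with side constraints in a queueing system whose $N$ job classes share an arbitrary convex capacity region. Service may run ahead of demand (make-to-stock), and performance is the root-mean-square backlog, with each class normalized by the standard deviation of its input. We ask how much a controller gains from knowing all future arrivals. The inputs are independent compound Poisson processes with finite fourth moments, and job sizes are seen on arrival. For every clairvoyant schedule, we show that some online policy pays no more under any convex cost of the service rates and has backlog at most $4+\eta$ times as large, plus a term that depends only on $\eta$ and the input distributions. The factor is independent of $N$, the load, the capacity region, and the costs, and it cannot be lowered below $2$. The main step is an inequality for Gaussian arrivals, proved by interpolating between announced and unannounced noise: an online controller facing variance $v/4$ does at least as well as a clairvoyant one facing variance $v$. The policies use the arrival statistics and are not shown to be efficiently computable. We also prove that no constant factor exists if serving ahead is forbidden.

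**Keywords** Prophet inequality · Dynamic scheduling · Achievable region method · Make-to-stock queue · Service rate control · Gaussian interpolation

## 1 Introduction

We study how to allocate shared service capacity to many job classes so that backlogs stay small while budgets on power and other resources are met. The achievable region approach treats such problems in two steps. One first derives constraints that every schedule obeys, and then finds online policies that attain them. Li and Neely [13] carry this out for a multi-class $M/G/1$ queue, where adaptive $c\mu$ rules solve convex delay and service rate problems with side constraints. Their argument relies on the polymatroid structure that work conservation gives to a single server. They close by asking about other multi-class systems, and about policies with small variance.

When the classes share a general capacity region, there is usually no conservation law to start from. One outer bound is always available: reveal the whole arrival path and solve the resulting deterministic convex program. This clairvoyant bound accounts for all of the geometry of the system, but it ignores causality. A clairvoyant can prepare for congestion at every bottleneck and on every time scale, so one might expect its advantage to grow with the size of the system or with the load. We show that it does not, for a natural quadratic measure of backlog in systems that can serve ahead of demand.

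We consider $N$ independent classes of compound Poisson arrivals, whose job sizes are seen on arrival and have finite fourth moments. The backlog $Q_n(t)$ of class $n$ is the work that has arrived minus the service given, and a negative backlog is stock. If $\sigma_n^2$ is the variance of the class $n$ input per unit time, we let $R^2$ be the long-run average of $\sum_n \mathbb E[Q_n(t)^2]/\sigma_n^2$. Capacity limits and budgets are described by convex functions of the service rate vector. We study four problems.

1. Minimizing quadratic backlog plus convex service cost over a finite horizon, under Gaussian arrivals with equal variances.
2. Matching all long-run convex costs of a clairvoyant schedule at once, under Brownian arrivals.
3. Doing the same under compound Poisson arrivals.
4. Deciding whether such a guarantee survives when backlogs must stay nonnegative.

The main contribution of this paper is the answer to the third problem (Theorem 3). For every clairvoyant schedule and every $\eta\in(0,1]$, there is one online policy that has no larger average cost under any convex cost function and satisfies

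$$R_{\text{online}}\le(4+\eta)\,R_{\text{clairvoyant}}+220\sqrt{h/\eta}. \tag{1}$$

Here $h$ depends only on the arrival rates and job size moments. For unit jobs, the additive term amounts to $220/\sqrt\eta$ jobs per class. The factor $4+\eta$ does not involve the number of classes, the load, or the number or shape of the side constraints. No factor below $2$ is possible.

The core of the proof is the first problem (Theorem 1). We split the arrivals into a part announced at time zero and a part revealed as it occurs. We then show that, at every such split, a unit of unannounced variance costs at most four times as much as a unit of announced variance. The best constant in Theorem 1 lies in $[3,4]$ and equals $3$ for one class. The answer to the fourth problem is negative, even for one class (Theorem 4).

In the literature, ratio comparisons between online and clairvoyant decisions are called prophet inequalities [12]. Hindsight bounds for dynamic programs are developed in [4], and [18] gives additive guarantees against them in resource allocation. The closest results we know concern following a Brownian path. With quadratic costs the problem is linear and can be solved in both information patterns (see [8], and [6] for worst-case linear-quadratic control). Work [14] compares online and clairvoyant energy for one Brownian path kept in a strip. Work [2] gives dimension-free competitive ratios for chasing well-conditioned convex functions with Euclidean movement cost. We know of no earlier dimension-free ratio that allows arbitrary convex service costs. In estimation theory, [7] relates causal and noncausal errors by varying the noise level, which is analogous to Theorem 1. Interpolation between Gaussian variables is classical [9]; here it is applied to the information of the controller.

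Multi-class make-to-stock scheduling is studied in [19]. For ordinary queues with general capacity regions, Lyapunov drift methods give stability and cost guarantees [15], and backlog optimality has been studied in heavy traffic [5, 20] and as a scaling law for switches and related networks [1, 16]. Work [17] shows that future information can reduce the backlog of an ordinary queue with admission control by an unbounded factor. Theorem 4 is a counterpart of that finding for service rate control.

Section 2 gives the model and Section 3 collects two tools. Sections 4–7 treat the four problems in order. Section 8 gives examples that limit the constants and the choice of norm. The remaining proofs are in Section 9.

## 2 Queueing model

Jobs of class $n\in\{1,\dots,N\}$ arrive as a Poisson process of rate $\lambda_n>0$. Their sizes are i.i.d. copies of a positive random variable $S_n$ with $\mathbb E[S_n^4]<\infty$. All arrival processes and sizes are independent. Let $A_n(t)$ be the class $n$ work arriving in $[0,t]$, and define

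$$\rho_n\triangleq\lambda_n\mathbb E[S_n],\qquad \sigma_n^2\triangleq\lambda_n\mathbb E[S_n^2],\qquad h_n\triangleq\frac{\mathbb E[S_n^4]}{\lambda_n(\mathbb E[S_n^2])^2},\qquad h\triangleq\sum_{n=1}^N h_n .$$

The controller chooses a vector $s(t)$ of service rates. The backlog is

$$Q_n(t)=A_n(t)-\int_0^t s_n(r)\,dr,$$

and it may have either sign.

It is convenient to center and normalize. Let $M_n(t)\triangleq(A_n(t)-\rho_nt)/\sigma_n$ and $u_n(t)\triangleq(s_n(t)-\rho_n)/\sigma_n$. The vector $X(t)\triangleq(Q_n(t)/\sigma_n)_{n=1}^N$ then satisfies

$$X(t)=M(t)-\int_0^tu(r)\,dr. \tag{2}$$

We call $M$ the *netput*. The definitions below also apply when $M$ is a Brownian netput of variance $v$, meaning a driftless Brownian motion in $\mathbb R^N$ with covariance $vI$ per unit time.

Let $|\cdot|$ be the Euclidean norm. For a process $Y$, define

$$\|Y\|\triangleq\Big(\limsup_{H\to\infty}\frac1H\int_0^H\mathbb E|Y(t)|^2dt\Big)^{1/2}.$$

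This quantity satisfies the triangle inequality. A *schedule* is a jointly measurable process $u$ with $\|u\|<\infty$. It may depend on the entire path of $M$. A schedule is *online* if it is adapted to the history of $M$ and an independent random seed. The backlog performance of a schedule is $R(u)\triangleq\|X\|$.

For unit jobs, $|X|^2=\sum_n\lambda_n(Q_n/\lambda_n)^2$. This is a quadratic penalty on backlogs measured in time, weighted by arrival rates. It has the form of the delay proportional fairness objective of [13], except that we square before averaging, so fluctuations are charged as well.

A *cost* is a convex lower semicontinuous function $g:\mathbb R^N\to(-\infty,\infty]$ that is not identically infinite. Its average under $u$ is

$$\bar g(u)\triangleq\limsup_{H\to\infty}\frac1H\int_0^H\mathbb E[g(u(t))]\,dt .$$

Convex functions of $s$ and of $u$ are the same thing, so power consumption and budgets on groups of classes are covered. A closed convex capacity region, including the requirement $s\ge0$, is the cost that equals zero on the region and infinity outside it.

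**Definition 1** A schedule $u$ is *no more costly* than a schedule $u^*$ if $\bar g(u)\le\bar g(u^*)$ for every cost $g$.

In particular, $u$ then respects every closed convex capacity region that $u^*$ respects.

## 3 Preliminaries

Every cost is the supremum of countably many affine functions. It is therefore an increasing limit of Lipschitz convex functions, and its expectation at an integrable random vector is well defined.

The first lemma moves a schedule from one netput to another.

**Lemma 1** *Let $u$ be a schedule for a netput $M$, and let $M'$ be another netput on the same probability space. Then $u'(t)\triangleq\mathbb E[u(t)\mid M']$ is a schedule for $M'$ that is no more costly than $u$, and*

$$R(u')\le R(u)+\big\|M'-\mathbb E[M\mid M']\big\| .$$

*Here the conditioning is on the whole path of $M'$.*

*Proof (Lemma 1)* The claim about costs is Jensen's inequality. The backlog under $u'$ is

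$$\mathbb E[X(t)\mid M']+\big(M'(t)-\mathbb E[M(t)\mid M']\big),$$

and conditional expectation does not increase second moments. $\square$

The second lemma is the Skorokhod embedding.

**Lemma 2 (Theorem 14.1 in [10])** *Let $Y$ be a real random variable with mean zero and finite fourth moment. On a suitable filtered probability space there are a standard Brownian motion $\beta$ and a stopping time $\tau$ such that $\beta(\tau)$ has the law of $Y$, $\mathbb E[\tau]=\mathbb E[Y^2]$, and $\mathbb E[\tau^2]\le4\,\mathbb E[Y^4]$.*

## 4 First problem: Gaussian arrivals over a finite horizon

Time is slotted in this section. Let $\xi_1,\dots,\xi_K$ be independent $\mathcal N(0,vI)$ vectors in $\mathbb R^N$, and let $g_1,\dots,g_K$ be costs. For square-integrable controls $u_1,\dots,u_K$, let $x_0=0$ and $x_k=x_{k-1}+\xi_k-u_k$. Consider the problem

$$\text{minimize}\quad \mathbb E\sum_{k=1}^K\Big[\tfrac12|x_k|^2+g_k(u_k)\Big]. \tag{3}$$

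Let $J_{\rm on}(v)$ be the infimum when $u_k$ is a function of $\xi_1,\dots,\xi_k$. Let $J_{\rm off}(v)$ be the infimum when $u_k$ may depend on all of $\xi_1,\dots,\xi_K$.

### 4.1 The control policy

Call the costs *regular* if they are twice continuously differentiable and $\epsilon I\preceq\nabla^2g_k\preceq\epsilon^{-1}I$ for some $\epsilon>0$. General costs are treated by approximation in Section 9.2.

We write the dynamic program for a slightly richer system. Its arrival in slot $k$ is $z_k+\sqrt b\,\omega_k$. The vector $z=(z_1,\dots,z_K)$ is announced at time zero, and the independent standard Gaussian vector $\omega_k$ is revealed in slot $k$. Set $U_K\triangleq0$ and

$$V_k(y,z,b)\triangleq\min_x\Big\{g_k(y-x)+\tfrac12|x|^2+U_k(x,z,b)\Big\}, \tag{4}$$

$$U_{k-1}(x,z,b)\triangleq\mathbb E\big[V_k(x+z_k+\sqrt b\,\omega_k,\,z,\,b)\big]. \tag{5}$$

Both $U_k$ and $V_k$ depend on $z$ only through $z_{k+1},\dots,z_K$. For regular costs, the following policy attains $J_{\rm on}(b)$.

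**Convex Potential Policy (Potential):**

- Compute the convex functions $U_k(\cdot,0,b)$ from (4)–(5).
- In slot $k$, observe $y=x_{k-1}+\xi_k$ and choose $u_k$ to minimize $g_k(u)+\frac12|y-u|^2+U_k(y-u,0,b)$.

**Theorem 1 (Proof in Section 9.2)** *For all $N$, $K$, and $v>0$, and all costs $g_1,\dots,g_K$,*

$$J_{\rm on}(v/4)\le J_{\rm off}(v).$$

*If $N=1$, then $J_{\rm on}(v/3)\le J_{\rm off}(v)$.*

Thus $J_{\rm off}(v)\le J_{\rm on}(v)\le J_{\rm off}(4v)$. Both bounds are expected values of deterministic convex programs.

### 4.2 Interpolation between announced and unannounced arrivals

Assume the costs are regular. Let $\zeta$ be a standard Gaussian vector in $\mathbb R^{NK}$, and define

$$J(a,b)\triangleq\mathbb E\big[U_0(0,\sqrt a\,\zeta,b)\big].$$

Then $J(a,0)=J_{\rm off}(a)$ and $J(0,b)=J_{\rm on}(b)$. We compare the two partial derivatives of $J$.

Fix $z$ and $b$, and let $(x_k,u_k)$ be the optimal trajectory of (4)–(5). Write $\mathbb E_k$ for expectation given $z,\omega_1,\dots,\omega_k$, and let $\Gamma_k\triangleq\nabla^2g_k(u_k)$. For $p\in\mathbb R^N$ and $c=(c_1,\dots,c_K)\in\mathbb R^{NK}$, let $\Phi_k(p,c)$ be the second derivative of $U_k(\cdot,\cdot,b)$ at $(x_k,z)$ in the direction $(p,c)$. We name the blocks of this quadratic form by

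$$\Phi_k(p,c)=p^{\mathsf T}G_kp+2\sum_{j>k}p^{\mathsf T}C_{k,j}\,c_j+\Phi_k(0,c).$$

Since $U_k$ depends on $x$ and $z_{k+1}$ only through their sum, $C_{k,k+1}=G_k$.

**Lemma 3 (Proof in Section 9.1)** *The forms $\Phi_k$ exist and are positive semidefinite, $G_k$ is positive definite for $k<K$, and*

$$\Phi_{k-1}(p,c)=\mathbb E_{k-1}\min_{p'}\Big\{(p+c_k-p')^{\mathsf T}\Gamma_k(p+c_k-p')+|p'|^2+\Phi_k(p',c)\Big\}. \tag{6}$$

*The function $J$ is continuous on $[0,\infty)^2$ and continuously differentiable on $(0,\infty)^2$. With $z=\sqrt a\,\zeta$,*

$$\frac{\partial J}{\partial a}=\frac12\sum_{e}\mathbb E[\Phi_0(0,e)],\qquad \frac{\partial J}{\partial b}=\frac12\sum_{k=0}^{K-1}\mathbb E[\operatorname{tr}G_k], \tag{7}$$

*where $e$ runs over the coordinate vectors of $\mathbb R^{NK}$.*

The next lemma bounds the cost of an announced perturbation from below, by a sum over the slots before it occurs.

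**Lemma 4** *For every $z$,*

$$\sum_e\Phi_0(0,e)\ge\sum_{k=0}^{K-1}\mathbb E_0\sum_{j>k}\operatorname{tr}\big(C_{k,j}^{\mathsf T}(G_k+G_k^2)^{-1}C_{k,j}\big).$$

*Proof (Lemma 4)* Fix $c$. Let $m_k\triangleq\min_p\Phi_k(p,c)$ and $\ell_k\triangleq\sum_{j>k}C_{k,j}c_j$. For $k<K$, completing the square gives

$$m_k=\Phi_k(0,c)-\ell_k^{\mathsf T}G_k^{-1}\ell_k,\qquad \min_p\big\{|p|^2+\Phi_k(p,c)\big\}=\Phi_k(0,c)-\ell_k^{\mathsf T}(I+G_k)^{-1}\ell_k .$$

Hence

$$\min_p\big\{|p|^2+\Phi_k(p,c)\big\}=m_k+q_k,\qquad q_k\triangleq\ell_k^{\mathsf T}(G_k+G_k^2)^{-1}\ell_k. \tag{8}$$

The first equality in (8) also holds for $k=K$, with $m_K=q_K=0$.

Dropping the nonnegative $\Gamma_k$ term from (6) yields $m_{k-1}\ge\mathbb E_{k-1}[m_k+q_k]$. Taking $k=0$ and $p=0$ in (8) yields $\Phi_0(0,c)\ge m_0+q_0$. Therefore $\Phi_0(0,c)\ge\sum_{k<K}\mathbb E_0[q_k]$. Summing over the coordinate vectors $c=e$ completes the proof. $\square$

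The following lemma shows that the matrices $C_{k,j}$ cannot decay quickly in $j$ along a direction in which $G_k$ is large.

**Lemma 5** *Let $k<K$, and let $w$ be a unit eigenvector of $G_k$ with eigenvalue $\gamma$. Then*

$$\sum_{j>k}\big(w^{\mathsf T}C_{k,j}w\big)^2\ge\frac{\gamma^2(1+\gamma)}4 .$$

*Proof (Lemma 5)* Choosing $p'=p+c_k$ in (6) corresponds to leaving the service unchanged. By backward induction, it gives the deterministic bound

$$\Phi_k(p,c)\le\sum_{j>k}|p+c_{k+1}+\dots+c_j|^2\qquad\text{for all }p,c. \tag{9}$$

For $k<j\le K$, let $\varphi_j\triangleq w^{\mathsf T}C_{k,j}w$ and $d_j\triangleq\varphi_j-\varphi_{j+1}$, where $\varphi_{K+1}\triangleq0$. Let $S\triangleq\sum_{j>k}\varphi_j^2$ and $D\triangleq\sum_{j>k}d_j^2$. Since $\sum_{j>k}d_j=\varphi_{k+1}=\gamma>0$, we have $D>0$.

Set $d_k\triangleq0$ and take $c_j=(d_j-d_{j-1})w$ for $j>k$. By (9), $\Phi_k(0,c)\le D$. Summation by parts gives $\sum_{j>k}w^{\mathsf T}C_{k,j}c_j=D$. Apply the Cauchy–Schwarz inequality for the form $\Phi_k$ to the vectors $(w,0)$ and $(0,c)$. It gives $D^2\le\gamma D$, that is,

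$$D\le\gamma. \tag{10}$$

Next,

$$\gamma^2=\sum_{j>k}(\varphi_j^2-\varphi_{j+1}^2)=\sum_{j>k}(2\varphi_jd_j-d_j^2)\le2\sqrt{SD}-D .$$

Using (10), we obtain

$$S\ge\frac{(\gamma^2+D)^2}{4D}\ge\frac{\gamma^4}{4D}+\frac{\gamma^2}2\ge\frac{\gamma^3}4+\frac{\gamma^2}2. \qquad\square$$

Now evaluate the trace in Lemma 4 in an orthonormal eigenbasis $w_1,\dots,w_N$ of $G_k$, with eigenvalues $\gamma_1,\dots,\gamma_N$. By Lemma 5,

$$\sum_{j>k}\sum_{i=1}^N\frac{|C_{k,j}^{\mathsf T}w_i|^2}{\gamma_i+\gamma_i^2}\ge\sum_{i=1}^N\frac{\sum_{j>k}(w_i^{\mathsf T}C_{k,j}w_i)^2}{\gamma_i+\gamma_i^2}\ge\frac14\operatorname{tr}G_k .$$

Together with (7), this proves

$$\frac{\partial J}{\partial b}\le4\,\frac{\partial J}{\partial a}\qquad\text{on }(0,\infty)^2. \tag{11}$$

### 4.3 Intuition on the interpolation inequality

An eigenvalue $\gamma$ of $G_k$ can be read as the time needed to remove a small extra backlog in the direction $w$. An unannounced arrival in that direction costs $\gamma$. Lemma 5 says that arrivals announced for the next $\gamma$ or so slots interact strongly with the present backlog. Lemma 4 says that the controller must pay for this interaction, because preparing for an arrival means holding stock.

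The eigenvectors are random and change over time, and we have no control over them. None is needed, since both the noise and the backlog penalty look the same in every orthonormal basis. This is why the dimension does not enter.

## 5 Second problem: Long-run averages with side constraints

Theorem 1 concerns one weighted sum of backlog and cost. A separation argument turns it into a statement about all costs at once.

**Lemma 6 (Proof in Section 9.3)** *In the slotted model, let $(u_k^*)$ be any square-integrable control for variance $v$, with backlogs $(x_k^*)$. There is an online control $(u_k)$ for variance $v/4$ such that*

$$\sum_{k=1}^K\mathbb E|x_k|^2\le\sum_{k=1}^K\mathbb E|x_k^*|^2,\qquad \sum_{k=1}^K\mathbb E[g(u_k)]\le\sum_{k=1}^K\mathbb E[g(u_k^*)]\quad\text{for every cost }g.$$

Letting the horizon grow produces a stationary rule. The argument uses occupation measures, as in [3].

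**Lemma 7 (Proof in Section 9.4)** *Let $u^*$ be a schedule for a Brownian netput of variance $v_1$, with $R(u^*)<\infty$. For every $\Delta>0$ there is a law $\mu$ of a quadruple $(x,\xi,w,x')$ of vectors in $\mathbb R^N$ with the following properties:*

1. *$x'=x+\xi-\Delta w$, and $\xi\sim\mathcal N(0,\frac14v_1\Delta I)$ is independent of $x$.*
2. *$x$ and $x'$ have the same law, and $(\mathbb E|x|^2)^{1/2}\le R(u^*)+\sqrt{Nv_1\Delta}+\Delta\|u^*\|$.*
3. *$\mathbb E[g(w)]\le\bar g(u^*)$ for every cost $g$.*

### 5.1 The control policy

Stretching both time and backlog by a factor $\kappa$ multiplies the variance of a Brownian netput by $\kappa$ and leaves service rates unchanged. So the loss of variance in Theorem 1 can be paid for in backlog alone.

Let $M$ be a Brownian netput of variance $v_2$, and let $\kappa\triangleq4v_2/v_1$. Slot $k$ is the interval $[(k-1)\kappa\Delta,\,k\kappa\Delta)$.

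**Averaged Virtual Queue Policy (VirtualAvg):**

- Draw $(w_0,x_0)$ from the law of $(w,x')$ under $\mu$, independently of $M$.
- At the end of slot $k$, let $\xi_k$ be the increment of $M$ over the slot divided by $\kappa$. Draw $w_k$ from the conditional law of $w$ given $(x,\xi)=(x_{k-1},\xi_k)$. Update the virtual queue by $x_k=x_{k-1}+\xi_k-\Delta w_k$.
- Throughout slot $k+1$, use the rate $u=\mathbb E[w_k\mid\xi_1,\dots,\xi_k]$.

**Theorem 2 (Proof in Section 9.5)** *Let $u^*$ be a schedule for a Brownian netput of variance $v_1>0$, with $R(u^*)<\infty$, and let $v_2,\epsilon>0$. For small enough $\Delta$, the VirtualAvg policy is an online schedule $u$ for variance $v_2$ that is no more costly than $u^*$ and satisfies*

$$R(u)\le\frac{4v_2}{v_1}R(u^*)+\epsilon .$$

When both controllers face the same Brownian netput, the factor is $4$.

## 6 Third problem: Compound Poisson arrivals

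We return to the netput $M$ of Section 2. A pathwise Brownian approximation of $M$ has an error that grows with time, so it cannot be used for long-run averages. Lemma 1, however, only needs a conditional mean to be accurate. We obtain this, with bounded error, by giving up a little variance.

**Lemma 8 (Proof in Section 9.6)** *Let $\delta\in(0,\frac12]$.*

*(a) There is a coupling of $M$ with a Brownian netput $B^-$ of variance $1-\delta$ such that $\|B^--\mathbb E[M\mid B^-]\|\le12\sqrt{h/\delta}$.*

*(b) There is a coupling of $M$ with a Brownian netput $B^+$ of variance $1+\delta$ such that $\|M-\mathbb E[B^+\mid M]\|\le12\sqrt{h/\delta}$. Moreover, $B^+$ on $[0,t]$ is a function of $M$ on $[0,t]$ and a seed independent of $M$.*

The construction cuts one process into pieces and pairs each with a piece of the other process that has the same endpoint. The paired pieces wait in a first-in-first-out queue and are replayed. Independent noise fills the idle periods, and it vanishes under conditional expectation.

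### 6.1 The control policy

Let $u^*$ be a clairvoyant schedule, and let $\delta=\eta/(8+\eta)$.

**Replay Policy (Replay):**

- Convert $u^*$ into a schedule for $B^-$ by Lemmas 1 and 8(a). Form the corresponding VirtualAvg policy with $v_1=1-\delta$ and $v_2=1+\delta$.
- As jobs arrive, generate $B^+$ as in Lemma 8(b), and feed it to that policy.
- Serve at the rate it prescribes, averaged over the seed.

**Theorem 3 (Proof in Section 9.7)** *In the make-to-stock model of Section 2, let $u^*$ be any schedule with $R(u^*)<\infty$, and let $\eta\in(0,1]$. With a small enough slot length, the Replay policy is an online schedule $u$ that is no more costly than $u^*$ and satisfies*

$$R(u)\le(4+\eta)R(u^*)+220\sqrt{h/\eta}.$$

### 6.2 Convex optimization with side constraints

Let $(g_m)$ be any family of costs, with budgets $(p_m)$. Consider the problem

$$\text{minimize}\quad R(u)\qquad\text{subject to}\quad\bar g_m(u)\le p_m\ \text{ for all }m. \tag{12}$$

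Let $R_{\rm on}$ and $R_{\rm off}$ be its optimal values over online schedules and over all schedules. Applying Theorem 3 to each feasible schedule gives the following.

**Corollary 1** *For every $\eta\in(0,1]$,*

$$R_{\rm off}\le R_{\rm on}\le(4+\eta)R_{\rm off}+220\sqrt{h/\eta}.$$

In particular, $\limsup R_{\rm on}/R_{\rm off}\le4$ along every sequence of systems in which $R_{\rm off}$ is finite and $R_{\rm off}^2/h\to\infty$. The number of classes, the capacity region, and the budgets may vary arbitrarily along the sequence, and no resource pooling condition is needed.

The roles of objective and constraint can also be exchanged. Any average costs that a clairvoyant attains subject to $R\le d$ can be attained online subject to $R\le(4+\eta)d+220\sqrt{h/\eta}$.

## 7 Fourth problem: Queues that cannot serve ahead

In an ordinary queue the backlog must remain nonnegative. The analogue of Theorem 3 is then false.

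**Theorem 4 (Proof in Section 9.8)** *Consider one class of unit jobs with $\lambda=1$. For $\ell>48$, let $g(u)=e^{-\ell u/4}$. There is a schedule with $s\ge0$, $Q\ge0$, $\bar g\le4$, and $R\le4\ell+2$. Every online schedule with $Q\ge0$ and $\bar g\le4$ has*

$$R\ge\frac{\ell}{48}\log\frac{\ell}{48}-1 .$$

Here $h=1$ for all $\ell$, so an additive term as in (1) cannot close the gap. A clairvoyant sees a long pause in arrivals coming and slows down gently. An online server must keep enough work in hand to slow down gently without warning.

## 8 Examples

### 8.1 The factor in Theorem 3 is at least two

Let $N=1$, and let job $j$ have arrival time $a_j$ and size $S^{(j)}$. For $\ell>0$, use the two-sided exponential smoothing familiar from the quadratic theory [8]:

$$s^*(t)=\sum_jS^{(j)}f(t,a_j),\qquad f(t,a)\triangleq\frac{e^{-|t-a|/\ell}+e^{-(t+a)/\ell}}{2\ell}.$$

The kernel $f$ integrates to one over $[0,\infty)$ in each variable. Hence $u^*(t)=\int f(t,a)\,dM(a)$, and

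$$X^*(t)=\frac12\int_0^\infty\Big[\operatorname{sign}(t-a)\,e^{-|t-a|/\ell}+e^{-(t+a)/\ell}\Big]dM(a).$$

Integrating the squared kernels and letting $t\to\infty$ gives $\|u^*\|^2=1/(4\ell)$ and $R(u^*)^2=\ell/4$.

For an online schedule $u$, Itô's formula gives

$$\mathbb E[X(H)^2]=H-2\int_0^H\mathbb E[X(t)u(t)]\,dt .$$

If $R(u)<\infty$, then $\mathbb E[X(H)^2]/H\to0$ along a subsequence, and the Cauchy–Schwarz inequality yields $2R(u)\|u\|\ge1$. If $u$ is no more costly than $u^*$, then $\|u\|\le\|u^*\|$, so $R(u)\ge\sqrt\ell=2R(u^*)$. Any fixed additive term becomes negligible as $\ell\to\infty$.

### 8.2 The factor in Theorem 1 is at least three

Let $N=1$ and $g_1=0$, and let $g_k$ force $u_k=0$ for $k\ge2$. The best online control sets $x_1=0$, so $J_{\rm on}(v)=vK(K-1)/4$. The best clairvoyant control subtracts the time average of the random walk, so

$$J_{\rm off}(v)=\frac{v}{2K}\sum_{1\le i<j\le K}(j-i)=\frac{v(K^2-1)}{12}.$$

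Both values are linear in $v$, and their ratio $3K/(K+1)$ tends to $3$. Thus the one-class statement of Theorem 1 is sharp.

### 8.3 Theorem 1 needs the norm to match the noise

Take $N=K+1$ with $K$ even and coordinate vectors $e_0,\dots,e_K$. Suppose the arrival in slot $k$ is $\xi_ke_0$, where $\xi_k$ is a scalar Gaussian of variance $v$. Let $\theta=K^{-1/2}$, $e_{K+1}=0$, and $g_1=0$. For $k\ge2$, let $g_k$ be zero on the span of $e_0-\theta e_k$ and $e_{k+1}$, and infinite elsewhere.

A clairvoyant can maintain $x_k=-\theta\xi_{k+1}e_{k+1}$. Its cost at $v=1$ is therefore at most $\frac12$.

Under an online control, let $\alpha_k$ and $\beta_k$ be the $e_0$ and $e_k$ coordinates of $x_k$. For $k\ge2$, the sum $\theta\alpha_k+\beta_k$ equals $\theta\xi_k$ plus a quantity determined before slot $k$. Hence $\mathbb E[\alpha_k^2+K\beta_k^2]\ge v/2$. The coordinate $\beta_k$ never changes after slot $k$. Each $k$ with $2\le k\le K/2$ thus contributes at least $v/8$ to (3), and the online cost is at least $v(K-2)/16$.

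So the variance must be reduced by a factor of order $N$. This example uses costs that vary with time.

## 9 Proofs and additional results

### 9.1 Proof of Lemma 3

Call a function $f(y,b)$, with $y$ in a Euclidean space and $b\ge0$, *tame* if the following hold:

- It is convex and twice differentiable in $y$.
- The functions $f$, $\nabla_yf$, and $\nabla_y^2f$ are jointly continuous, and $\nabla_y^2f$ is bounded.
- For $b>0$, the derivative $\partial_bf$ exists and is jointly continuous and bounded.

A tame function grows at most quadratically in $y$, locally uniformly in $b$. This justifies the differentiations under Gaussian expectations below. We show by backward induction that $U_k$ and $V_k$ are tame, treating their first two arguments as one vector. The claim is clear for $U_K=0$.

Suppose $U_k$ is tame. The function minimized in (4) is jointly convex in $(x,y,z)$, and its Hessian in $x$ is at least $I$. Its unique minimizer $x^\circ$ is continuous in $(y,z,b)$. By the implicit function theorem, $x^\circ$ is continuously differentiable in $(y,z)$.

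It follows that $V_k$ is convex and twice differentiable in $(y,z)$. Its Hessian is the Schur complement obtained by minimizing the Hessian form of the objective over the $x$ direction, so it is bounded and continuous. In particular,

$$\nabla_y^2V_k=\Big((\nabla^2g_k)^{-1}+(I+\nabla_x^2U_k)^{-1}\Big)^{-1}\succ0 .$$

The envelope theorem gives

$$\partial_bV_k(y,z,b)=\partial_bU_k(x^\circ,z,b). \tag{13}$$

Thus $V_k$ is tame.

Differentiating (5) twice in $(x,z)$ gives (6), and also $G_{k-1}=\mathbb E_{k-1}[\nabla_y^2V_k]\succ0$. Differentiating (5) in $b$ and using Gaussian integration by parts gives

$$\partial_bU_{k-1}=\mathbb E\Big[\partial_bV_k+\tfrac12\operatorname{tr}\nabla_y^2V_k\Big]. \tag{14}$$

So $U_{k-1}$ is tame, which completes the induction.

Iterating (13)–(14) along the optimal trajectory gives the second formula in (7). The first is Gaussian integration by parts in $\zeta$. The continuity claims follow by dominated convergence. $\square$

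### 9.2 Proof of Theorem 1

For regular costs, (11) shows that $J((1-\theta)v,\theta v/4)$ is nonincreasing in $\theta\in(0,1)$. By continuity, $J(0,v/4)\le J(v,0)$.

For $N=1$ we sharpen Lemma 5. Solving the scalar minimization in (6), with $\nu_k\triangleq\Gamma_k/(\Gamma_k+1+G_k)\in(0,1)$, gives

$$C_{k-1,k}=\mathbb E_{k-1}[\nu_k(1+G_k)],\qquad C_{k-1,j}=\mathbb E_{k-1}[\nu_kC_{k,j}]\quad(j>k).$$

Set $C_{k,K+1}\triangleq0$. Since $C_{k,k+1}=G_k$, backward induction shows that every difference $C_{k,j}-C_{k,j+1}$ lies in $[0,1]$. With $\gamma=G_k$, we get $C_{k,k+1+i}\ge(\gamma-i)^+$, where the left side is zero beyond the horizon. The trapezoid rule overestimates the integral of a convex function, so

$$\sum_{j>k}C_{k,j}^2\ge\sum_{i\ge0}\big((\gamma-i)^+\big)^2\ge\frac{\gamma^3}3+\frac{\gamma^2}2\ge\frac{\gamma^2(1+\gamma)}3 .$$

Hence (11) holds with $3$ in place of $4$. The rest of the proof applies to both constants.

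Suppose next that the costs are Lipschitz. For a standard Gaussian vector $\omega$, let

$$g_k^\epsilon(u)\triangleq\mathbb E[g_k(u+\epsilon\omega)]+\epsilon|u|^2 .$$

These costs are regular and satisfy $g_k\le g_k^\epsilon\le g_k+O(\epsilon)(1+|u|^2)$. So $J_{\rm on}(v/4)$ is at most the value of any fixed square-integrable clairvoyant control for variance $v$, plus $O(\epsilon)$. Let $\epsilon\to0$ and then take the infimum over that control.

For general costs, choose Lipschitz convex functions $g_k^{(i)}\uparrow g_k$. Let $F_i(u)$ be the objective (3) for these costs and variance $v/4$. By the previous step there are online controls $u^{(i)}$ with $F_i(u^{(i)})\le J_{\rm off}(v)+1/i$. Since $F_i\ge F_1$ and $F_1$ is coercive in $L^2$, a subsequence converges weakly to an online control $u$.

Each $F_m$ is convex and continuous, hence weakly lower semicontinuous. Along the subsequence,

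$$F_m(u)\le\liminf_iF_m(u^{(i)})\le\liminf_iF_i(u^{(i)})\le J_{\rm off}(v).$$

Monotone convergence in $m$ finishes the proof. $\square$

### 9.3 Proof of Lemma 6

On the Hilbert space of square-integrable online controls for variance $v/4$, define

$$f_0(u)\triangleq\sum_k\big(\mathbb E|x_k|^2-\mathbb E|x_k^*|^2\big),\qquad f_g(u)\triangleq\sum_k\big(\mathbb E[g(u_k)]-\mathbb E[g(u_k^*)]\big),$$

where $g$ is Lipschitz and convex. These functionals are convex and weakly lower semicontinuous. The sublevel sets of $f_0$ are weakly compact.

By monotone convergence, it suffices to make $f_0$ and all these $f_g$ nonpositive at one point. By the finite intersection property, it suffices to do so for finitely many functions $g^1,\dots,g^m$.

The set

$$\mathcal D\triangleq\big\{y\in\mathbb R^{m+1}: y\ge(f_0(u),f_{g^1}(u),\dots,f_{g^m}(u))\text{ for some online }u\big\}$$

is convex, and it is closed by weak compactness. Suppose $0\notin\mathcal D$. Then there is a vector $\alpha\ge0$ with $\inf_{y\in\mathcal D}\alpha^{\mathsf T}y>0$. Because $f_0$ is bounded below, we may increase $\alpha_0$ slightly and assume $\alpha_0>0$. This contradicts Theorem 1 applied with the cost $\sum_{i=1}^m\alpha_ig^i/(2\alpha_0)$ in every slot. $\square$

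### 9.4 Proof of Lemma 7

Let $X^*$ be the backlog under $u^*$. Fix $K$, and let $\xi_k^*$ be the increment of the netput over $I_k\triangleq[(k-1)\Delta,k\Delta]$. Define

$$u_k^*\triangleq\mathbb E\Big[\int_{I_k}u^*(t)\,dt\ \Big|\ \xi_1^*,\dots,\xi_K^*\Big].$$

This is a control for the slotted model with variance $v_1\Delta$. Its backlog $x_k^*$ is the conditional expectation of $X^*(k\Delta)$. For $t\in I_k$,

$$\big(\mathbb E|X^*(k\Delta)-X^*(t)|^2\big)^{1/2}\le\sqrt{Nv_1\Delta}+\Big(\Delta\int_{I_k}\mathbb E|u^*(r)|^2dr\Big)^{1/2}.$$

The inequalities of Minkowski and Jensen now give

$$\limsup_{K\to\infty}\Big(\frac1K\sum_{k=1}^K\mathbb E|x_k^*|^2\Big)^{1/2}\le R(u^*)+\sqrt{Nv_1\Delta}+\Delta\|u^*\|, \tag{15}$$

$$\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E[g(u_k^*/\Delta)]\le\bar g(u^*)\quad\text{for every cost }g. \tag{16}$$

For each $K$, let $(x_k,\xi_k,u_k)$ be the online trajectory from Lemma 6. It also satisfies (15)–(16). Let $\mu_K$ be the law of $(x_{k-1},\xi_k,u_k/\Delta,x_k)$ when $k$ is uniform on $\{1,\dots,K\}$. These laws have bounded second moments, so a subsequence converges weakly to a law $\mu$.

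Property 1 holds under each $\mu_K$ and passes to the limit. The first and last marginals of $\mu_K$ differ by at most $1/K$ in total variation. With (15) and Fatou's lemma, this gives property 2. For Lipschitz convex $g$, property 3 follows from (16) and uniform integrability. It extends to every cost by monotone convergence. $\square$

### 9.5 Proof of Theorem 2

By induction and properties 1 and 2 of Lemma 7, $(x_{k-1},\xi_k,w_k,x_k)$ has law $\mu$ for every $k\ge1$. The rate used in slot $k+1$ is a function of $\xi_1,\dots,\xi_k$, so the policy is online. This rate also equals $\mathbb E[w_k\mid M]$. Jensen's inequality and property 3 give $\mathbb E[g(u(t))]\le\bar g(u^*)$ for every $t$ and every cost $g$. Property 3 also gives $\mathbb E|w_k|^2\le\|u^*\|^2$.

Let $t=(k+\theta)\kappa\Delta$ with $0\le\theta<1$. Summing the virtual queue updates gives

$$M(k\kappa\Delta)=\kappa(x_k-x_0)+\kappa\Delta\sum_{i=1}^kw_i .$$

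Therefore

$$X(t)=\kappa\,\mathbb E[x_k-x_0\mid M]+\big(M(t)-M(k\kappa\Delta)\big)+\kappa\Delta\,\mathbb E[(1-\theta)w_k-w_0\mid M].$$

Since $x_0$ is independent of $M$, we have $\mathbb E[x_0\mid M]=\mathbb E[x_k]$. The first term thus has $L^2$ norm at most $\kappa(\mathbb E|x_k|^2)^{1/2}$. For every $t$, it follows that

$$\big(\mathbb E|X(t)|^2\big)^{1/2}\le\kappa R(u^*)+\kappa\sqrt{Nv_1\Delta}+\sqrt{Nv_2\kappa\Delta}+3\kappa\Delta\|u^*\| .$$

The last three terms vanish as $\Delta\to0$. $\square$

### 9.6 Proof of Lemma 8

We treat the classes independently and add their squared errors. So we may take $N=1$. Then $\mathbb E[M(t)^2]=t$ and $\mathbb E[M(t)^4]=3t^2+ht$.

*Paired pieces.* Apply Lemma 2 to $M(h)$. It gives a stopping time with $\mathbb E[\tau]=h$ and $\mathbb E[\tau^2]\le16h^2$. Run the Brownian path at variance $v$, so that it lasts for time $\tau/v$. Couple this piece with the path of $M$ on $[0,h]$ so that the two have the same endpoint and are conditionally independent given it.

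Take i.i.d. copies of this pair, indexed by $k\ge1$. One piece of each pair is the *source* $Y^k$, with duration $T_k$ and variance $\sigma_Y^2$. The other is the *target* $Z^k$, with duration $T_k'$ and variance $\sigma_Z^2$.

- For (a), the source is the Brownian piece, with $v=1-\delta$.
- For (b), the target is the Brownian piece, with $v=1+\delta$.

In both cases $\mathbb E[T]\ge h$, $\sigma_Z^2\,\mathbb E[T']=h$, and

$$\mathbb E[T-T']\ge\tfrac23\delta h,\qquad \mathbb E[(T-T')^2]\le65h^2,\qquad \sigma_Y^2\,\mathbb E[T^2]+\sigma_Z^2\,\mathbb E[T'^2]\le33h^2. \tag{17}$$

Extend each piece by zero before its start and by its endpoint after its end.

*The replay queue.* Let $r_k\triangleq T_1+\dots+T_{k-1}$, and let $Y(t)\triangleq\sum_kY^k(t-r_k)$ be the concatenation of the source pieces. Release target piece $k$ at time $r_k$, and play the target pieces in order. Piece $k$ starts at time $r_k+W_k$, where

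$$W_1=0,\qquad W_{k+1}=\max[W_k+T_k'-T_k,\,0].$$

In idle periods, play an independent copy of the target process. The output is

$$Z(t)=\sum_kZ^k(t-r_k-W_k)+F(t),$$

where $F(t)$ is that independent copy evaluated at the cumulative idle time.

Both $Y$ and $Z$ have the required laws, by the strong Markov property. To see this for $Z$, note that the same joint law arises in the following way. Start with a copy of the target process and cut off one piece at its stopping time. Draw the paired source piece given the endpoint. The length of the next idle period is now known, so skip that length and repeat.

The filler $F(t)$ has mean zero given all the pairs. Hence $Y(t)-\mathbb E[Z(t)\mid Y]=\mathbb E[\sum_kD_k(t)\mid Y]$, where

$$D_k(t)\triangleq Y^k(t-r_k)-Z^k(t-r_k-W_k).$$

*The error.* Let $\mathcal G_k$ be generated by the first $k$ pairs. Then $r_k$ and $W_k$ are $\mathcal G_{k-1}$-measurable. By optional stopping, the $D_k(t)$ are martingale differences in $k$. So

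$$\mathbb E\big|Y(t)-\mathbb E[Z(t)\mid Y]\big|^2\le\sum_k\mathbb E[D_k(t)^2].$$

We have $D_k(t)=0$ for $t<r_k$. For $t\ge r_k$, the common endpoint lets us write $D_k(t)$ as the unplayed increment of $Z^k$ minus the unplayed increment of $Y^k$. Given $\mathcal G_{k-1}$, the second moment of an unplayed increment is its variance rate times its expected remaining duration. Using $(a-b)^2\le2a^2+2b^2$ and (17),

$$\int_{r_k}^\infty\mathbb E[D_k(t)^2\mid\mathcal G_{k-1}]\,dt\le\sigma_Y^2\,\mathbb E[T^2]+\sigma_Z^2\,\mathbb E[T'^2]+2hW_k\le33h^2+2hW_k. \tag{18}$$

Let $L$ be the number of indices $k$ with $r_k\le H$. The event $\{k\le L\}$ belongs to $\mathcal G_{k-1}$. We bound the waiting times by Kingman's drift argument [11]. Squaring the recursion and using (17) gives

$$\mathbb E[W_{k+1}^2-W_k^2\mid\mathcal G_{k-1}]\le65h^2-\tfrac43\delta hW_k .$$

Sum over $k\le\min(L,m)$, take expectations, and let $m\to\infty$. This yields $\mathbb E\sum_{k\le L}W_k\le49h\,\mathbb E[L]/\delta$. With (18) and $\delta\le\frac12$,

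$$\int_0^H\sum_k\mathbb E[D_k(t)^2]\,dt\le\frac{115h^2}{\delta}\,\mathbb E[L].$$

The elementary renewal theorem gives $\mathbb E[L]/H\to1/\mathbb E[T]\le1/h$. We conclude that

$$\big\|Y-\mathbb E[Z\mid Y]\big\|\le\sqrt{115h/\delta}. \tag{19}$$

Part (a) follows with $B^-=Y$ and $M=Z$.

*Causality in (b).* Here $Y=M$ and $r_k=(k-1)h$. Brownian piece $k$ can be drawn, using the seed, at time $r_k+h$. Thus $Z$ on $[0,t-h]$ is determined by $M$ on $[0,t]$ and the seed.

Let $B^+$ be an independent Brownian motion of variance $1+\delta$ on $[0,h]$, and set $B^+(t)=B^+(h)+Z(t-h)$ for $t>h$. The delay adds the term $M(t)-M(t-h)$ to the error, and this term has $L^2$ norm $\sqrt h$. Since $\sqrt{115h/\delta}+\sqrt h\le12\sqrt{h/\delta}$, part (b) follows from (19). $\square$

### 9.7 Proof of Theorem 3

Let $E\triangleq12\sqrt{h/\delta}$. Our choice $\delta=\eta/(8+\eta)$ gives

$$\frac{4(1+\delta)}{1-\delta}=4+\eta,\qquad E\le36\sqrt{h/\eta}.$$

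By Lemma 1 with $M'=M$, we may assume that $u^*$ is a function of the path of $M$. It is then defined on the coupling of Lemma 8(a). Lemma 1 gives a schedule $u^-$ for $B^-$ with $R(u^-)\le R(u^*)+E$.

Theorem 2 gives an online schedule $u^+$ for $B^+$ with

$$R(u^+)\le(4+\eta)\big(R(u^*)+E\big)+\epsilon .$$

Finally, let $u(t)\triangleq\mathbb E[u^+(t)\mid M]$ on the coupling of Lemma 8(b). The rate $u^+(t)$ is a function of $M$ on $[0,t]$ and the independent seed. Conditioning on $M$ only integrates out the seed, so $u$ is online. Lemma 1 gives

$$R(u)\le(4+\eta)R(u^*)+(5+\eta)E+\epsilon\le(4+\eta)R(u^*)+216\sqrt{h/\eta}+\epsilon .$$

Take $\epsilon=4\sqrt{h/\eta}$. Each of $u^-$, $u^+$, and $u$ is no more costly than its predecessor, so $u$ is no more costly than $u^*$. $\square$

### 9.8 Proof of Theorem 4

Here $X=Q$, $u=s-1$, and $M(t)=A(t)-t$.

*The clairvoyant schedule.* Divide time into cycles. A cycle ends when $M$ has moved by at least $\ell$ from its value at the start of the cycle. In each cycle, serve that cycle's arrivals at a constant rate. Then $s\ge0$ and $|Q|\le2\ell+1$. Omitting the first $2\ell+1$ units of service gives $0\le Q\le4\ell+2$ and does not change long-run average costs.

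Let $\tau$ be the length of the first cycle. Optional stopping gives $\mathbb E[\tau]=\mathbb E[M(\tau)^2]\ge\ell^2$. The cycle lasts at least until time $\ell$ or the second arrival, whichever is earlier. So $\mathbb E[1/\tau]<\infty$, and $\|u\|<\infty$ by the renewal reward theorem.

Let $Y=\ell^2/\tau$ if the cycle ends at $-\ell$, and $Y=0$ otherwise. During the cycle, $g(u)\le e^{Y/4}$. For $\theta\ge0$, the process $e^{-\theta M(t)-\theta^2t/2}$ is a supermartingale, which gives $\mathbb P(Y\ge y)\le e^{-y/2}$. Hence $\mathbb E[e^{Y/4}]\le2$.

Separating the cases $Y<1$ and $Y\ge1$ shows that $\tau e^{Y/4}\le e^{1/4}\tau+\ell^2e^{Y/4}$. By the renewal reward theorem, $\bar g\le e^{1/4}+2\le4$.

*Online schedules.* Take $H$ so large that the average cost over $[0,H]$ is at most $5$. Let $\langle\cdot\rangle$ denote expectation at a uniform time in $[0,H]$, and let $F(x)\triangleq\langle1_{\{Q<x\}}\rangle$.

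Fix $x>0$. The process $\min(Q(t),x)$ starts at zero and stays nonnegative. Since the schedule is online, the compensation formula for Poisson jumps applies and gives

$$\big\langle\min(1,(x-Q)^+)-s\,1_{\{Q<x\}}\big\rangle\ge0 .$$

It follows that $\langle-u\,1_{\{Q<x\}}\rangle\ge\frac12\big(F(x)-F(x-\frac12)\big)$. Jensen's inequality on the event $\{Q<x\}$ bounds the left side by $(4/\ell)F(x)\log(5/F(x))$. Therefore, whenever $F(x)>0$,

$$F(x-\tfrac12)\ge F(x)\Big(1-\frac8\ell\log\frac5{F(x)}\Big).$$

Let $L_k\triangleq\log(5/F(k/2))$. We have $-\log(1-y)\le2y$ for $0\le y\le\frac12$. So $L_k\le\ell/16$ implies $L_{k-1}\le(1+16/\ell)L_k$.

Let $k_0\triangleq\lfloor(\ell/16)\log(\ell/48)\rfloor$, and suppose $F(k_0/2)\ge\frac12$. Then $L_{k_0}<3$, and downward induction gives $L_k\le3e^{16(k_0-k)/\ell}\le\ell/16$ for all $0\le k\le k_0$. This contradicts $F(0)=0$.

Thus $\langle Q^2\rangle\ge k_0^2/8$ for all large $H$, and $R\ge k_0/3\ge(\ell/48)\log(\ell/48)-1$. $\square$

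## 10 Concluding remarks

We compare online and clairvoyant control of a multi-class make-to-stock queue with arbitrary convex constraints on its service rates. For root-mean-square backlog normalized by the input variances, the clairvoyant bound is tight within a factor $4+\eta$ and an additive term, with no loss in any side constraint. A sample-path bound therefore remains accurate well outside the polymatroid setting. Technically, the gap between the two information patterns reduces to a comparison of two traces, which holds in every dimension.

Several questions remain. The best constant lies in $[3,4]$ for Theorem 1 and in $[2,4]$ for Theorem 3. Section 8.3 rules out arbitrary class weights when costs vary with time, but it does not settle the time-invariant case. For ordinary queues, it would be useful to know which costs and capacity regions avoid the obstruction of Theorem 4. Finally, our policies use the arrival statistics and rest on an $N$-dimensional dynamic program. Whether a rule as simple as the adaptive $c\mu$ rule of [13] can attain a constant factor is open.

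## References

1. Ameen, T., Wang, W.: Approaching optimal scaling of queue size for an input-queued switch. arXiv:2610.37521 (2026)
2. Argue, C.J., Gupta, A., Guruganesh, G.: Dimension-free bounds for chasing convex functions. In: Conference on Learning Theory (COLT) (2020)
3. Borkar, V.S.: A convex analytic approach to Markov decision processes. *Probab. Theory Relat. Fields* **78**, 583–602 (1988)
4. Brown, D.B., Smith, J.E., Sun, P.: Information relaxations and duality in stochastic dynamic programs. *Oper. Res.* **58**(4), 785–801 (2010)
5. Eryilmaz, A., Srikant, R.: Asymptotically tight steady-state queue length bounds implied by drift conditions. *Queueing Syst.* **72**, 311–359 (2012)
6. Goel, G., Hassibi, B.: Competitive control. *IEEE Trans. Autom. Control* **68**(9), 5162–5173 (2023)
7. Guo, D., Shamai, S., Verdú, S.: Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* **51**(4), 1261–1282 (2005)
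8. Kabluchko, Z., Lifshits, M.: Least energy approximation for processes with stationary increments. *J. Theor. Probab.* **30**, 268–296 (2017)
9. Kahane, J.-P.: Une inégalité du type de Slepian et Gordon sur les processus gaussiens. *Israel J. Math.* **55**, 109–110 (1986)
10. Kallenberg, O.: *Foundations of Modern Probability*, 2nd edn. Springer (2002)
11. Kingman, J.F.C.: Some inequalities for the queue GI/G/1. *Biometrika* **49**, 315–324 (1962)
12. Krengel, U., Sucheston, L.: Semiamarts and finite values. *Bull. Amer. Math. Soc.* **83**, 745–747 (1977)
13. Li, C.-p., Neely, M.J.: Solving convex optimization with side constraints in a multi-class queue by adaptive $c\mu$ rule. *Queueing Syst.* **77**(3), 331–372 (2014)
14. Lifshits, M., Setterqvist, E.: Energy of taut strings accompanying Wiener process. *Stoch. Process. Appl.* **125**(2), 401–427 (2015)
15. Neely, M.J.: *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool (2010)
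16. Shah, D., Walton, N.S., Zhong, Y.: Optimal queue-size scaling in switched networks. *Ann. Appl. Probab.* **24**(6), 2207–2245 (2014)
17. Spencer, J., Sudan, M., Xu, K.: Queuing with future information. *Ann. Appl. Probab.* **24**(5), 2091–2142 (2014)
18. Vera, A., Banerjee, S.: The Bayesian prophet: A low-regret framework for online decision making. *Manage. Sci.* **67**(3), 1368–1391 (2021)
19. Wein, L.M.: Dynamic scheduling of a multiclass make-to-stock queue. *Oper. Res.* **40**(4), 724–735 (1992)
20. Xie, R., Scully, Z., Righter, R., Grosof, I.: Optimal scheduling in generalized switch in heavy traffic. arXiv:2609.17735 (2026)
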